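\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{\bf Asymptotic Independence of the Extreme Eigenvalues of a Sample Covariance Matrix from the Rest of the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
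Consider the sample covariance matrix of $M$ complex Gaussian vectors of dimension $N$. Assume only that $M/N$ stays in a compact subset of $(1,\infty)$ and that the population eigenvalues stay in a compact subset of $(0,\infty)$. Counting from either end of the spectrum, we prove that the first $k$ sample eigenvalues are independent of all eigenvalues from the $m$-th onwards, up to an error $O(k^{1/3}N^{2/3}m^{-1}\log^3N)$ in total variation. No regularity of the spectral edges is needed. In the spiked population model of bounded rank the error is $O((k/m)^{1/3}\log^3m)$, uniformly in $N$ and across the phase transition. The latter bound also holds at the upper edge of the $\beta$-Laguerre ensemble for every $\beta>0$, where we show that it is optimal up to logarithms for $m\le cN$. As a consequence, the $\mathrm{Airy}_\beta$ process is tail trivial for every $\beta>0$.
\end{abstract}

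\section{Introduction}\label{sec1}

Let $X$ be an $N\times M$ matrix whose columns are independent complex Gaussian vectors with mean zero and covariance $\Sigma$. Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of $S=XX^*/M$. We ask how many eigenvalues must be discarded before the extreme ones become independent of everything that is left. Our assumptions involve one fixed constant $A>1$.
\begin{itemize}
\item The dimensions satisfy $1+A^{-1}\le M/N\le A$.
\item The eigenvalues $\ell_1,\dots,\ell_N$ of $\Sigma$ lie in $[A^{-1},A]$. They may depend on $N$ in any way.
\end{itemize}
When $\Sigma-I$ has bounded rank, this is the spiked population model, whose phase transition was found by Baik, Ben Arous and P\'ech\'e \cite{BBP}. We also consider the $\beta$-Laguerre ensemble, with $\beta>0$ fixed and the same condition on $M/N$. Its density on $\lambda_1>\dots>\lambda_N>0$ is proportional to
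\begin{equation}\label{lag}
\prod_{i<j}(\lambda_i-\lambda_j)^\beta\prod_i\lambda_i^{\beta(M-N+1)/2-1}e^{-\beta M\lambda_i/2}.
\end{equation}
The cases $\beta=1,2$ are real and complex data with $\Sigma=I$.

Bianchi, Debbah and Najim \cite{BDN} showed that the two extreme eigenvalues of the GUE are asymptotically independent, and Bornemann \cite{Bo} found their correlation. Shi \cite{Shi} proved independence in the complex spiked model and applied it to condition numbers and tests. Hachem, Hardy and Najim \cite{HHN} treated general $\Sigma$ at regular edges. Independence of outliers from the trace and from linear spectral statistics is studied in \cite{LHY,ZZPZ}. All these results concern the joint law of a fixed number of statistics. They do not say whether some other function of the remaining eigenvalues carries information about the extreme ones.

For limiting point processes, the corresponding question is whether the tail $\sigma$-field is trivial. This is known for determinantal processes with Hermitian kernels \cite{OO,Ly,BQS}, and hence for $\mathrm{Airy}_2$. For the bulk process $\mathrm{Sine}_\beta$, Dumaz and Malvy \cite{DM} proved decay of correlations, and Assiotis and Suzuki \cite{AS} proved tail triviality for all $\beta>0$. The latter proof passes through translation invariance, which is absent at an edge. We know of no corresponding result for $\mathrm{Airy}_\beta$ with general $\beta$.

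\subsection{Main Results}

Write $\|\cdot\|$ for the total variation distance, the largest difference between the probabilities of an event. The dependence of two random elements is measured by
\[
\dep(Y,Z):=\|\cL(Y,Z)-\cL(Y)\otimes\cL(Z)\|=\E\|\cL(Y\mid Z)-\cL(Y)\|.
\]
For $1\le k<m\le N$ put
\begin{align*}
d^+(k,m)&:=\dep\big((\lambda_1,\dots,\lambda_k),\,(\lambda_m,\dots,\lambda_N)\big),\\
d^-(k,m)&:=\dep\big((\lambda_N,\dots,\lambda_{N+1-k}),\,(\lambda_{N+1-m},\dots,\lambda_1)\big).
\end{align*}
Both are nonincreasing in $m$. The constants $C,c>0$ may change from line to line. They depend only on $A$, and on $\beta$ and $r$ where these occur.

\begin{theorem}\label{thm1}
For complex data and every $\Sigma$ satisfying the assumptions above,
\[
d^\pm(k,m)\le C(\log N)^3\,\frac{k^{1/3}N^{2/3}}{m},\qquad 1\le k<m\le N.
\]
\end{theorem}

Thus $\lambda_1$ is asymptotically independent of the whole vector $(\lambda_m,\dots,\lambda_N)$ once $m\gg N^{2/3}\log^3N$. The spectrum may have many components, cusps and outliers, and $\lambda_1$ need not have a limit law. In the spiked model the dimension disappears from the bound.

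\begin{theorem}\label{thm2}
Let $1\le k<m\le N$.
\begin{enumerate}
\item For complex data satisfying the assumptions above, with $\operatorname{rank}(\Sigma-I)\le r$,
\[
d^\pm(k,m)\le C(\log m)^3\,(k/m)^{1/3}.
\]
\item For the $\beta$-Laguerre ensemble with any $\beta>0$, the same bound holds for $d^+(k,m)$.
\end{enumerate}
\end{theorem}

For fixed $k$, it is therefore enough that $m\to\infty$, however slowly. The spikes may be subcritical, critical or supercritical at either edge. The exponent $1/3$ cannot be improved.

\begin{theorem}\label{thm3}
For the $\beta$-Laguerre ensemble with any $\beta>0$, and for $1\le k<m\le cN$,
\[
d^+(k,m)\ge c(\log m)^{-2}\,(k/m)^{1/3}.
\]
\end{theorem}

\begin{remark}
Taking $\beta=2$ shows that Theorem \ref{thm1} is also sharp up to logarithms when $m$ is a small multiple of $N$. We do not claim that it is sharp for $m\ll N$. Real data are covered only when $\Sigma=I$, at the upper edge.
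\end{remark}

\subsection{Sketch of the proof}

Call the first $k$ eigenvalues $T$, and those from the $m$-th onwards $B$. We show that for every $\Sigma$, the interaction between two eigenvalues is attractive and is within a factor two of that in the null case. It follows that, for typical $B$, the conditional law of $T$ is trapped in the likelihood ratio order between two translates of a single law. The size $\varepsilon$ of the translation is an average of the fluctuations of $B$. A law trapped in this way is as close to the two translates, in total variation, as they are to each other. Translating $T$ costs about $\varepsilon k^{1/3}N^{2/3}$.

It remains to estimate $\varepsilon$. For general $\Sigma$, we prove that the fluctuations of all $N$ eigenvalues add up to $O(\log N)$, and a maximal inequality selects a good place to cut the spectrum. In the spiked model we use rigidity near the edge.

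Several ingredients are borrowed. Total positivity of Wishart eigenvalues goes back to \cite{DH,KR}; see \cite{Ri} for the complex case. Their log-concavity in the null case is exploited in \cite{BKM,Jo}, and conditioning a log-gas on its outer particles is central in \cite{BEY}. The translation estimate adapts Pfister's form of the Mermin--Wagner argument \cite{Pf}. Lemma \ref{gaps} adapts a gap comparison of Mangoubi and Vishnoi \cite{MV}, and Lemma \ref{local} adapts the moment method of Bourgade, Mody and Pain \cite{BMP}.

Section \ref{sec2} gives applications. Sections \ref{sec3} and \ref{sec4} develop the general comparison. The three theorems are proved in Sections \ref{sec5}, \ref{sec6} and \ref{sec7}.

\section{Applications}\label{sec2}

\subsection{Condition Numbers and Hypothesis Testing}

\begin{corollary}\label{cor1}
In the setting of Theorem \ref{thm1}, fix $\theta>0$ and let $k+l\le(1-\theta)N$. The dependence between the $k$ largest and the $l$ smallest eigenvalues is at most
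\[
C\theta^{-1}(\log N)^3\big(\min(k,l)/N\big)^{1/3}.
\]
\end{corollary}

\begin{proof}
The dependence equals both $d^+(k,N+1-l)$ and $d^-(l,N+1-k)$.
\end{proof}

In particular, let $\lambda_N'$ be an independent copy of $\lambda_N$. The law of the squared condition number $\lambda_1/\lambda_N$ is within $CN^{-1/3}\log^3N$ of that of $\lambda_1/\lambda_N'$ in total variation, for every admissible $\Sigma$.

Now suppose that a given $\Sigma$ is to be tested. Let $U_1$ be the $p$-value of any continuously distributed statistic of $(\lambda_1,\dots,\lambda_k)$. Let $U_2$ be that of any continuously distributed statistic of $(\lambda_m,\dots,\lambda_N)$. Under the null hypothesis,
\[
|\P(U_1U_2\le t)-t(1-\log t)|\le d^+(k,m),\qquad 0<t<1.
\]
This calibrates the product statistic proposed in \cite{Shi}: level $\alpha$ is obtained by solving $t(1-\log t)=\alpha$. The calibration remains valid if $\lambda_N$ is replaced by any such statistic of the lower spectrum.

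\subsection{Tail Triviality}

By \cite[Theorem 1.4]{RRV}, the largest points of (\ref{lag}), centered and scaled, converge in finite-dimensional distributions to the points $\mathfrak a_1>\mathfrak a_2>\cdots$ of the $\mathrm{Airy}_\beta$ process.

\begin{corollary}\label{cor2}
For every $\beta>0$ and $1\le k<m$,
\[
\dep\big((\mathfrak a_j)_{j\le k},(\mathfrak a_j)_{j\ge m}\big)\le C(\log m)^3(k/m)^{1/3}.
\]
The $\sigma$-field $\bigcap_m\sigma(\mathfrak a_j:j\ge m)$ is trivial, and so is the tail $\sigma$-field of the unlabelled $\mathrm{Airy}_\beta$ point process. The same statements hold for every point process obtained as a finite-dimensional limit of the centered and scaled extreme eigenvalues in part 1 of Theorem \ref{thm2}.
\end{corollary}

\begin{proof}
Total variation is lower semicontinuous under weak convergence. So Theorem \ref{thm2} gives the bound with $(\mathfrak a_j)_{m\le j\le n}$ as the second block. Let $n\to\infty$ and use martingale convergence. An event in the intersection is then independent of $(\mathfrak a_j)_{j\le k}$ for every $k$, and hence of itself. Finally, an event determined by the points outside every bounded set is unaffected by deleting $\mathfrak a_1,\dots,\mathfrak a_{m-1}$, so it belongs to the intersection.
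\end{proof}

\section{Determinantal Form and Total Positivity}\label{sec3}

From now on $N$ is large, since for bounded $N$ the theorems follow by adjusting the constants. Put $a_q=-M/\ell_q$, $\Delta(\lambda)=\prod_{i<j}(\lambda_i-\lambda_j)$ and
\[
H(\lambda)=\int_{U(N)}\exp\tr\big(\operatorname{diag}(a)\,U\operatorname{diag}(\lambda)U^*\big)\,dU,\qquad\lambda\in\R^N.
\]
The eigenvalue density for complex data is proportional to $\Delta(\lambda)^2H(\lambda)\prod_i\lambda_i^{M-N}$. For distinct $a_q$, the Harish-Chandra--Itzykson--Zuber formula says that $\Delta(\lambda)H(\lambda)$ is a constant multiple of $\det(e^{a_q\lambda_p})_{p,q}$.

\begin{proposition}\label{tp}
If $\lambda_i\ne\lambda_j$, then $-(\lambda_i-\lambda_j)^{-2}\le\partial_i\partial_j\log H(\lambda)\le0$.
\end{proposition}

\begin{proof}
By continuity we may assume that the $a_q$ are distinct and that the $\lambda_p$ are distinct.

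For the lower bound, write $x=\lambda_i$, $y=\lambda_j$ and suppress the other variables. Let $e(t)=(e^{a_qt})_q$, and let $[u,v]$ be the determinant with rows $i,j$ replaced by $u,v$. Then
\[
\phi:=[e(x),e(y)]=\text{const}\cdot(x-y)\Pi(x)\Pi(y)H(x,y),\qquad \Pi(t)=\prod_{p\ne i,j}(t-\lambda_p).
\]
The Pl\"ucker relation gives $\phi\phi_{xy}-\phi_x\phi_y=[e(x),e'(x)]\,[e(y),e'(y)]$. Evaluating the two factors by differentiating the last display on the diagonal, we get
\[
\frac1{(x-y)^2}+\partial_x\partial_y\log H=\partial_x\partial_y\log|\phi|=\frac{H(x,x)H(y,y)}{(x-y)^2H(x,y)^2}>0.
\]

For the upper bound, write $H(\lambda)=\E\exp(\sum_n\lambda_nZ_{nn})$, where $Z=U^*\operatorname{diag}(a)U$. The eigenvalues of the leading principal submatrices of $Z$ are uniformly distributed on the Gelfand--Tsetlin polytope \cite{Ba}. Each $Z_{nn}$ is a difference of two consecutive row sums of the pattern. The polytope is closed under coordinatewise maxima and minima, so the uniform measure tilted by $\exp(\sum_n\lambda_nZ_{nn})$ satisfies the FKG inequality \cite{KR}. Since $H$ is symmetric, we may take $(i,j)=(1,N)$. Then $\partial_1\partial_N\log H$ is the tilted covariance of $Z_{11}$ and $Z_{NN}$. The first is the single entry of row $1$. The second is a constant minus the sum of row $N-1$. Their covariance is therefore nonpositive.
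\end{proof}

We can now treat all cases together. Let $x_i=\lambda_i$ for the upper edge and $x_i=-\lambda_{N+1-i}$ for the lower edge, and write $d(k,m)$ for the corresponding $d^\pm(k,m)$. Set $\beta=2$ for complex data. On the chamber $\mathcal W=\{x\in\R^N:x_1>\dots>x_N\}$, the density of $x$ is
\begin{equation}\label{form}
p(x)=e^{W(x)}\prod_iw(x_i).
\end{equation}
Here $w(t)=|t|^\nu$ on one half-line and $w=0$ on the other, with $0<\nu\le CN$. The function $W$ is smooth on $\mathcal W$ and satisfies
\begin{equation}\label{ell}
\sum_i\partial_iW=\text{const},\qquad \frac{\beta/2}{(x_i-x_j)^2}\le\partial_i\partial_jW\le\frac{\beta}{(x_i-x_j)^2}\quad(i\ne j).
\end{equation}
This follows from Proposition \ref{tp} for complex data and is immediate for (\ref{lag}). Consequently,
\begin{equation}\label{hess}
-\nabla^2\log p\,(u,u)=\sum_{i<j}\partial_i\partial_jW\,(u_i-u_j)^2+\nu\sum_i\frac{u_i^2}{x_i^2},
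\end{equation}
and $p$ is log-concave. We will use Borell's lemma \cite{Bor} in the following form. If $F$ is a seminorm and $\zeta\in\R^N$, then
\begin{equation}\label{borell}
\P(F(x-\zeta)\le s)\ge2/3\quad\Longrightarrow\quad\P(F(x-\zeta)>ts)\le Ce^{-ct}\quad(t\ge1).
\end{equation}
One may always take $s=3\,\E F(x-\zeta)$. In particular $\E F^2\le C(\E F)^2$.

\section{Comparison of Conditional Laws}\label{sec4}

Throughout, $\delta_j:=j^{-1/3}N^{-2/3}$. This section proves the following estimate.

\begin{proposition}\label{main}
Let $1\le k<m\le N$, $k\le K\le N/2$, $\varepsilon>0$, $c_1\in(0,1)$ and $\zeta_m,\dots,\zeta_N\in\R$. Define the events
\begin{align*}
\cG&=\Big\{\sum_{j=m}^{m+n-1}|x_j-\zeta_j|\le\frac{n\varepsilon}4\ \text{ for }1\le n\le N-m+1\Big\},\\
\Omega&=\Big\{|x_i|\ge c_1\text{ for }i\le2K,\quad x_K-x_j\ge c_1(j/N)^{2/3}\text{ for }j\ge2K\Big\}.
\end{align*}
Then, with $C$ also depending on $c_1$,
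\[
d(k,m)\le C\big(\varepsilon/\delta_K+\P(\Omega^c)^{1/2}+\P(\cG^c)\big).
\]
\end{proposition}

\subsection{The likelihood ratio order}

For probability densities $f,g$ on $\R^n$, write $f\preceq g$ if
\[
f(x)g(y)\le f(x\wedge y)\,g(x\vee y)\quad\text{for all }x,y.
\]
This relation is preserved by taking marginals, and it implies $\int_{\mathcal U}f\le\int_{\mathcal U}g$ for every increasing set $\mathcal U$ \cite{KR}. It is also preserved by mixing over $f$ or over $g$, because it is linear in each.

\begin{lemma}\label{sand}
If $g_-\preceq f\preceq g_+$, then $\|f-g_+\|\le\|g_--g_+\|$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of $x$ such that $x\ge y$ for some $y$ with $g_+(y)>f(y)$. It is increasing, hence Lebesgue measurable. For such $x$ and $y$,
\[
f(x)g_+(y)\le f(y)g_+(x)\le g_+(y)g_+(x).
\]
So $f\le g_+$ on $\mathcal U$, while $f\ge g_+$ off $\mathcal U$. Hence $\|f-g_+\|=\int_{\mathcal U}(g_+-f)\le\int_{\mathcal U}(g_+-g_-)$.
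\end{proof}

Let $f_b$ be the conditional density of $(x_1,\dots,x_{m-1})$ given $B:=(x_m,\dots,x_N)=b$. We regard $\cG$ as a set of values of $B$. Adding a scalar to a vector means adding it to every coordinate.

\begin{lemma}\label{bdry}
If $b,b'\in\cG$, then $f_b\preceq f_{b'}(\,\cdot-\varepsilon)$.
\end{lemma}

\begin{proof}
Put $b^+=b'+\varepsilon$ and $D_j=|b_j-b_j'|$. The definition of $\cG$ gives
\begin{equation}\label{abel}
\sum_{j=m}^{m+n-1}(\varepsilon/2-D_j)\ge0\quad\text{for all }n.
\end{equation}
In particular $b_m^+>b_m$. For ordered $x\in\R^{m-1}$ with $x_{m-1}>b_m^+$, let $V(x)=W(x,b^+)-W(x,b)$. We compute $\partial_iV$ by integrating (\ref{ell}) along the segment from $b$ to $b^+$. A coordinate $b_j$ that moves up comes closer to $x_i$, and for it we use the lower bound in (\ref{ell}). A coordinate that moves down goes farther from $x_i$, and for it we use the upper bound. Thus
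\[
\partial_iV\ge\beta\sum_{j\ge m}\frac{\frac12(b_j^+-b_j)_+-(b_j-b_j^+)_+}{(x_i-b_j)^2}\ge\beta\sum_{j\ge m}\frac{\varepsilon/2-D_j}{(x_i-b_j)^2}\ge0.
\]
The last step is summation by parts, using (\ref{abel}) and the fact that $(x_i-b_j)^{-2}$ decreases in $j$. So $V$ is increasing.

Let $F(x)=e^{W(x,b)}\mathbf 1\{x_1>\dots>x_{m-1}>b_m\}$. Its support is a convex lattice on which $\log F$ has nonnegative mixed derivatives. Hence $F(x)F(y)\le F(x\wedge y)F(x\vee y)$. By the first identity in (\ref{ell}),
\[
f_b(x)\propto F(x)\prod_iw(x_i),\qquad f_{b'}(y-\varepsilon)\propto F(y)\,e^{V(y)}\mathbf 1\{y_{m-1}>b_m^+\}\prod_iw(y_i-\varepsilon).
\]
The factor $e^{V}\mathbf 1\{y_{m-1}>b_m^+\}$ is increasing. Log-concavity of $w$ gives
\[
w(s)w(t-\varepsilon)\le w(s\wedge t)\,w((s\vee t)-\varepsilon).
\]
Multiplying these inequalities proves the lemma.
\end{proof}

\subsection{The cost of a translation}

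\begin{lemma}\label{shift}
With $T=(x_1,\dots,x_k)$, we have $\|\cL(T+\varepsilon)-\cL(T-\varepsilon)\|\le C\varepsilon/\delta_K+C\P(\Omega^c)^{1/2}$.
\end{lemma}

\begin{proof}
Let $s=\frac12c_1(2K/N)^{2/3}$. We may assume $\varepsilon\le s/2$, since otherwise $\varepsilon/\delta_K\ge c$. Define
\[
v_i(x)=\max\Big\{0,\min\Big\{1,1-\frac{x_K-x_i}{s}\Big\}\Big\},\qquad\Phi_\pm(x)=x\pm\varepsilon v(x).
\]
The map $\Phi_\pm$ translates $x_1,\dots,x_K$ by $\pm\varepsilon$. For $i>K$ it replaces the distance $t=x_K-x_i$ by $t\pm\varepsilon\min(1,t/s)$. So it is a bi-Lipschitz bijection of $\mathcal W$. Its Jacobian is $J_\pm=(1\pm\varepsilon/s)^{n(x)}$, where $n(x)=\#\{i>K:x_K-x_i<s\}$. The densities $p_\pm=(p\circ\Phi_\pm)J_\pm$ have $T\mp\varepsilon$ as their first $k$ marginals, so it suffices to compare $p_+$ and $p_-$.

On $\Omega$ we have $v_j=0$ for $j\ge2K$. Also, $v_i\ne0$ and $j\ge2K$ imply $x_i-x_j\ge\frac12c_1(j/N)^{2/3}$. Since $|v_i-v_j|\le|x_i-x_j|/s$, it follows that
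\[
\sum_{i<j}\frac{(v_i-v_j)^2}{(x_i-x_j)^2}+N\sum_iv_i^2+\frac{n(x)}{s^2}\le\frac{CK^2}{s^2}+CK\sum_{j\ge2K}\Big(\frac Nj\Big)^{4/3}+2NK\le\frac{C}{\delta_K^{2}}.
\]
Along the segment from $\Phi_-(x)$ to $\Phi_+(x)$, every gap keeps at least half its size, and every moving coordinate has modulus at least $c_1/2$. The first-order terms cancel in $\log p(\Phi_+x)+\log p(\Phi_-x)-2\log p(x)$. Hence (\ref{ell}) and (\ref{hess}) give
\[
\sqrt{p_+(x)p_-(x)}\ge p(x)\exp(-C\varepsilon^2/\delta_K^2),\qquad x\in\Omega.
\]
Therefore $\|p_+-p_-\|^2\le2\big(1-\int\sqrt{p_+p_-}\big)\le C\varepsilon^2/\delta_K^2+2\P(\Omega^c)$.
\end{proof}

\subsection{Finishing the proof}

We may assume $\P(\cG)>0$. Let $g_b$ be the density of $T$ given $B=b$, and let $g_\pm$ be the density of $T\pm\varepsilon$ given $\cG$. Apply Lemma \ref{bdry} to $(b,b')$ and to $(b',b)$, take marginals, and average over $b'\in\cG$. This gives $g_-\preceq g_b\preceq g_+$ for every $b\in\cG$. By Lemma \ref{sand},
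\[
\|g_b-g_+\|\le\|g_--g_+\|\le\|\cL(T+\varepsilon)-\cL(T-\varepsilon)\|+2\P(\cG^c),\qquad b\in\cG.
\]
If $B'$ is an independent copy of $B$, then
\[
d(k,m)\le\E\|g_B-g_{B'}\|\le2\sup_{b\in\cG}\|g_b-g_+\|+2\P(\cG^c).
\]
Lemma \ref{shift} now proves Proposition \ref{main}. \qed

\section{Proof of Theorem \ref{thm1}}\label{sec5}

\subsection{The total fluctuation}

\begin{lemma}\label{l1}
For a density satisfying (\ref{form}) and (\ref{ell}),
\[
\sum_j\E|x_j-\E x_j|\le\Big(\Var\sum_jx_j\Big)^{1/2}+C\log N\cdot\E(x_1-x_N).
\]
\end{lemma}

\begin{proof}
Split $\{1,\dots,N\}$ repeatedly into two intervals of nearly equal length, until single indices remain. For an interval $J$ of this tree with $n=|J|\ge2$, let $Y_J=h\cdot x$ be the average of the $x_j$ over its first half minus the average over its second half. Then $h$ is supported on $J$, has sum zero, and satisfies $|h|^2\le C/n$. Let $D_J=\max_Jx_j-\min_Jx_j$, and let $\bar u_J$ be the average of a vector $u$ over $J$. By (\ref{ell}) and (\ref{hess}),
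\[
-\nabla^2\log p\,(u,u)\ge\frac{\beta n}{2D_J^2}\sum_{j\in J}(u_j-\bar u_J)^2\ge\frac{cn^2}{D_J^2}(h\cdot u)^2.
\]
The Brascamp--Lieb inequality \cite{BL} states that $\Var(h\cdot x)\le\E\langle h,(-\nabla^2\log p)^{-1}h\rangle$. Thus
\[
\Var Y_J\le Cn^{-2}\,\E D_J^2\le Cn^{-2}(\E D_J)^2.
\]
The last step uses (\ref{borell}), as $D_J$ is a nonnegative linear function on $\mathcal W$.

Telescoping along the tree writes $x_j-N^{-1}\sum_ix_i$ as a combination of the $Y_J$ with $J\ni j$, with coefficients in $[-1,1]$. The sum in the lemma is therefore at most $(\Var\sum_jx_j)^{1/2}+C\sum_J\E D_J$. There are $O(\log N)$ levels, and on each level the $D_J$ add up to at most $x_1-x_N$.
\end{proof}

For complex data, $\Var\tr S=\tr\Sigma^2/M\le C$ and $\E\lambda_1\le C$. Hence
\begin{equation}\label{tot}
\sum_j\E|x_j-\E x_j|\le C\log N.
\end{equation}

\subsection{A lower bound for the gaps}

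\begin{lemma}\label{gaps}
For complex data there are $c_1,C>0$ such that, at either edge, $\P(\Omega^c)\le C/N$ whenever $C\log^2N\le K\le N/4$.
\end{lemma}

\begin{proof}
Fix a small $c_0>0$ and put $\tau=c_0/M$. Let $Y_0$ have independent centered complex Gaussian columns with covariance $(\Sigma-2c_0I)/M$. Let $Y_t-Y_0$ be an independent matrix whose entries have standard Brownian real and imaginary parts. Then $Y_\tau Y_\tau^*$ has the law of $S$. We use the standard bounds on the extreme singular values of a Gaussian matrix, together with L\'evy's maximal inequality. For small $c_0$ they show that, outside an event of probability $Ce^{-cN}$, the singular values $s_1>\dots>s_N$ of $Y_t$ lie in $[c,C]$ for all $t\le\tau$. We work outside this event.

The singular values do not collide, and satisfy \cite{KO}
\[
ds_i=db_i+\Big[\sum_{j\ne i}\frac1{s_i-s_j}+h_t(s_i)\Big]dt,\qquad h_t(u)=\frac{M-N}{u}+\sum_{j=1}^N\frac1{u+s_j},
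\]
with independent standard Brownian motions $b_i$. There is a deterministic $\kappa=CN$ such that $h_t(u)+\kappa u$ is increasing on $[c,\infty)$. With the same $b_i$, solve
\[
du_i=db_i+\Big[\sum_{j\ne i}\frac1{u_i-u_j}-\kappa u_i\Big]dt,\qquad u_i(0)=N^{-3}s_i(0).
\]
The difference $z=s-u$ satisfies
\[
\dot z_i=\sum_{j\ne i}c_{ij}(z_j-z_i)-\kappa z_i+\big(h_t(s_i)+\kappa s_i\big),\qquad c_{ij}=\frac1{(s_i-s_j)(u_i-u_j)}.
\]
So the differences $z_i-z_{i+1}$ solve a linear system with a nonnegative source. In the $i$-th equation, the coefficient of $z_l-z_{l+1}$ is
\[
\sum_{j\le l}(c_{ij}-c_{i+1,j})\ge0\quad(l<i),\qquad\sum_{j>l}(c_{i+1,j}-c_{ij})\ge0\quad(l>i).
\]
Such a system preserves nonnegativity. Hence $s_i-s_{i+1}\ge u_i-u_{i+1}$ at time $\tau$, and $\lambda_i-\lambda_j\ge c(u_i-u_j)$ for all $i<j$.

The vector $u(\tau)$ has the law of the spectrum of $e^{-\kappa\tau}\operatorname{diag}u(0)$ plus an independent GUE matrix with entry variance $(1-e^{-2\kappa\tau})/(2\kappa)\asymp1/N$. The first matrix has norm $O(N^{-3})$. By the rigidity estimate of \cite{BMP}, with probability at least $1-C/N$, the $j$-th GUE eigenvalue from either edge is within $C\delta_j\log^2N$ of its semicircle quantile, for all $j\le N/2$. Since $K\ge C\log^2N$, this gives $u_K-u_j\ge c(j/N)^{2/3}$ for $2K\le j\le N/2$. The bound extends to larger $j$ by monotonicity. The lower edge is symmetric, and $|x_i|\ge c$ holds on our event.
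\end{proof}

\subsection{Finishing the proof}

Let $K=\max(k,\lceil C\log^2N\rceil)$. We may assume $m\ge4K$, since otherwise the claimed bound is trivial. Put $\sigma_j=\E|x_j-\E x_j|$. The one-sided maximal inequality says that at most $t^{-1}\sum_j\sigma_j$ indices $i$ satisfy $\max_nn^{-1}\sum_{j=i}^{i+n-1}\sigma_j>t$. By (\ref{tot}), there is therefore a deterministic $m'\in[m/2,m]$ such that
\[
\frac1n\sum_{j=m'}^{m'+n-1}\sigma_j\le\frac{C\log N}m\quad\text{for all }n.
\]
Define $\cG$ using $m'$, $\zeta_j=\E x_j$ and $\varepsilon=C(\log N)^2/m$. Applying (\ref{borell}) to each of the at most $N$ averages gives $\P(\cG^c)\le C/N$. Proposition \ref{main} and Lemma \ref{gaps} now yield
\[
d(k,m)\le d(k,m')\le C(\log N)^2\frac{K^{1/3}N^{2/3}}m+CN^{-1/2}.
\]
This proves Theorem \ref{thm1}. \qed

\section{Proof of Theorem \ref{thm2}}\label{sec6}

We need a rigidity estimate whose logarithmic losses involve the index and not the dimension.

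\subsection{A local law}

In this subsection $\lambda$ has density (\ref{lag}). Put $y=N/M$ and $\lambda_\pm=(1\pm\sqrt y)^2$. Let $\rho$ be the Mar\v{c}enko--Pastur density on $[\lambda_-,\lambda_+]$. For $z=E+i\eta$ with $\lambda_-/2\le E\le2\lambda_+$ and $0<\eta\le1$, define
\[
g=\frac1N\sum_i\frac1{z-\lambda_i},\qquad P=yzg^2+(1-y-z)g+1=yz(g-g_+)(g-g_-).
\]
Here $g_+=\int\rho(t)(z-t)^{-1}dt$ and $g_-=1/(yzg_+)$. Integration by parts along the vector field $v(\lambda_i)=\lambda_i/(z-\lambda_i)$ gives, for smooth bounded $F$ with bounded gradient,
\begin{equation}\label{loop}
MN\,\E[PF]=-\frac2\beta\,\E\sum_iv(\lambda_i)\partial_iF+\Big(1-\frac2\beta\Big)\E\Big[F\sum_i\frac{\lambda_i}{(z-\lambda_i)^2}\Big].
\end{equation}
We write $\|\cdot\|_q$ for the $L^q$ norm, $q\ge1$.

\begin{lemma}\label{local}
We have $\|\im(g-g_+)\|_q\le C\sqrt q/(N\eta)$. If $E$ is within $O(\eta)$ of $[\lambda_-,\lambda_+]$, the same bound holds for $\|g-g_+\|_q$.
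\end{lemma}

\begin{proof}
Put $\Lambda=\min_\pm|g-g_\pm|$ and $b=|g_+-g_-|$. The explicit formulas give $b\asymp|(z-\lambda_+)(z-\lambda_-)|^{1/2}\ge c\eta$. They also give $|\im g_+|\ge cb$ when $E$ is within $O(\eta)$ of the support. Moreover $\im(zg_+)\le-\lambda_-|\im g_+|$ and $|zg_+|\le C$, so
\begin{equation}\label{roots}
\im g_-\ge c|\im g_+|,\qquad\text{while}\qquad\im g<0,\quad\im g_+<0.
\end{equation}
We have $|P|\asymp\Lambda(\Lambda+b)$ and $|\partial P/\partial g|+|\im g|\le C(\Lambda+b)\le C(|P|^{1/2}+b)$. Also $|v|\le C/\eta$ and $\sum_i|z-\lambda_i|^{-2}=N|\im g|/\eta$. The last sum in (\ref{loop}) is thus at most $CN(|\im g|+b)/\eta$ in modulus. Taking $F=P^{q-1}\bar P^q$ for an integer $q\geq1$, we obtain
\[
\E|P|^{2q}\le\frac{Cq}{(N\eta)^2}\E\big[|P|^{2q-2}(|P|+b^2)\big]+\frac C{N\eta}\E\big[|P|^{2q-1}(|P|^{1/2}+b)\big].
\]
Put $\omega=\sqrt q/(N\eta)$ and $u=\|P\|_{2q}$. H\"older's inequality gives $u^2\le C\omega^2(u+b^2)+C\omega u(\sqrt u+b)$, so $u\le C(\omega^2+\omega b)$. Hence $\|\Lambda\|_{2q}\le C\min(\sqrt u,u/b)\le C\omega$.

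If $g_+$ is the root nearer to $g$, then $|g-g_+|=\Lambda$. Otherwise (\ref{roots}) gives $\Lambda\ge c(|\im g|+|\im g_+|)$, so $|\im(g-g_+)|\le C\Lambda$. If in addition $|\im g_+|\ge cb$, then $|g-g_+|\le\Lambda+b\le C\Lambda$.
\end{proof}

Call a real function $\xi$ a \emph{bump of width} $\theta\le c$ if $|\xi^{(l)}|\le C\theta^{-l}$ for $l\le2$, and if its support lies in $[\lambda_-/2,2\lambda_+]$, has diameter at most $C\theta$, and is within $C\theta$ of $[\lambda_-,\lambda_+]$. For such a function,
\begin{equation}\label{bump}
\Big\|\sum_i\xi(\lambda_i)-N\int\xi\rho\Big\|_q\le C\sqrt q.
\end{equation}
To see this, let $\chi$ be an even smooth cutoff, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Use the Helffer--Sj\"ostrand formula
\begin{equation}\label{hs}
\sum_i\xi(\lambda_i)-N\int\xi\rho=-\frac N\pi\int_{\mathbb C}\bar\partial\tilde\xi(z)\,(g-g_+)(z)\,dE\,d\eta
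\end{equation}
with $\tilde\xi=(\xi+i\eta\xi')\chi(\eta/\theta)$. The term containing $\xi''$ is purely imaginary and of size $O(|\eta|/\theta^2)$, so only $\im(g-g_+)$ contributes to it. The other terms are $O(1/\theta)$ and are supported where $|\eta|\asymp\theta$. Lemma \ref{local} bounds both contributions by $C\sqrt q$.

\subsection{Rigidity near an edge}

Return to the setting of Theorem \ref{thm2}, with $r=0$ in part 2. At the upper edge, define $\gamma_j$ by $N\int_{\gamma_j}^\infty\rho=j$. At the lower edge, use the reflected density. Then $\gamma_j-\gamma_{j+1}\asymp\delta_j$ for $j\le3N/4$.

\begin{lemma}\label{rig}
For $r<j\le N/4$ and $t\ge1$,
\[
\P\big(|x_j-\gamma_j|>t\,\delta_j\log2j\big)\le Ce^{-ct}.
\]
\end{lemma}

\begin{proof}
Start with the density (\ref{lag}) at the upper edge. By \cite[Theorem 1.4]{RRV}, there is $C_0$ such that $\lambda_1\le\lambda_++C_0N^{-2/3}$ with probability at least $0.99$.

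Fix $1\le n\le3N/4$. Choose smooth functions $\xi^-\le\mathbf 1_{[\gamma_n,\infty)}\le\xi^+$ on $(-\infty,\lambda_++C_0N^{-2/3}]$ that agree there with the indicator except within $\delta_n$ of $\gamma_n$. After cutting them off further to the right, we can write each as a sum of $O(\log2n)$ bumps, with dyadic widths between $\delta_n$ and $Cn\delta_n$. Their integrals against $N\rho$ are $n+O(1)$. By (\ref{bump}) and Chebyshev's inequality,
\[
\big|\#\{i:\lambda_i\ge\gamma_n\}-n\big|\le C\log2n
\]
with probability at least $0.97$. Apply this with $n=j\pm\lceil C'\log2j\rceil$. For $j\le N/2$ larger than a constant, we get
\begin{equation}\label{med}
\P\big(|x_j-\gamma_j|\le C\delta_j\log2j\big)\ge0.9.
\end{equation}
For bounded $j$, (\ref{med}) follows by monotonicity and the bound on $\lambda_1$. For $\beta=2$, the same proof works at the lower edge, where tightness of $N^{2/3}(\lambda_N-\lambda_-)$ follows from \cite{FS}.

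In the spiked model write $X=\Sigma^{1/2}Z$. The nonzero eigenvalues of $S$ are those of $Z^*\Sigma Z/M$, which differs from $Z^*Z/M$ by a matrix of rank at most $r$. So $x_j$ lies between the null eigenvalues with indices $j+r$ and $j-r$. Hence (\ref{med}) holds for $r<j\le N/4$, with $0.8$ in place of $0.9$. Now apply (\ref{borell}).
\end{proof}

For the ensemble (\ref{lag}), Lemma \ref{rig} gives $\E\lambda_1\le C$. Also, $\sum_i\lambda_i$ has a gamma law with variance $2y/\beta$. So (\ref{tot}) holds for this ensemble as well.

\subsection{Finishing the proof}

By monotonicity we may assume $m\le N/8$. Let $K=\max(k,\lceil C_1\log^2m\rceil)$, with $C_1$ large enough that in particular $K>r$. We may assume $m\ge2K$, since otherwise the claimed bound is trivial. By Lemma \ref{rig}, (\ref{tot}) and (\ref{borell}), with probability at least $1-C/m$ we have both
\begin{gather}
|x_j-\gamma_j|\le C\delta_j\log(2j)\log(mj)\qquad(K\le j\le N/4),\label{near}\\
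\sum_j|x_j-\E x_j|\le C\log N\log m.\label{far}
\end{gather}

If $C_1$ is large, the right side of (\ref{near}) is a small multiple of $j\delta_j=(j/N)^{2/3}$. This implies the gap condition in $\Omega$ for $2K\le j\le N/4$, and for larger $j$ by monotonicity. At the upper edge it also implies $x_{2K}\ge c$. At the lower edge, $\lambda_N\ge c$ with probability at least $1-Ce^{-cN}$. So $\P(\Omega^c)\le C/m$.

Take $\zeta_j=\gamma_j$ for $m\le j\le N/4$ and $\zeta_j=\E x_j$ for $j>N/4$. For $j\ge m$, the right side of (\ref{near}) is at most $C\delta_m\log^2m$. The indices $j>N/4$ occur only in averages of at least $N/8$ terms. By (\ref{far}), they contribute to each such average at most
\[
CN^{-1}\log N\log m\le C\delta_m\log^2m,
\]
because $\log N\le C(N/m)^{1/3}\log m$. Thus $\P(\cG^c)\le C/m$ for $\varepsilon=C\delta_m\log^2m$. Proposition \ref{main} gives
\[
d(k,m)\le C(\log m)^2(K/m)^{1/3}+Cm^{-1/2},
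\]
which proves Theorem \ref{thm2}. \qed

\section{Proof of Theorem \ref{thm3}}\label{sec7}

Since $d^+$ is nonincreasing in $m$, we may multiply $m$ by a constant and assume that $m/k$ is large. We will exhibit two correlated statistics, one for each block.

Put $\theta=(m/N)^{2/3}$. For $m\le cN$, choose a bump $\xi\ge0$ of width $\theta$ with $\int\xi\ge c\theta$ and $|\xi'''|\le C\theta^{-3}$, supported in $[\gamma_{3m},\gamma_{2m}]$. Let $Y$ be the left side of (\ref{hs}).

Put $L=C\delta_k\log2k$, with $C$ chosen by Lemma \ref{rig} so that $\P(|\lambda_k-\gamma_k|\le L)\ge1/2$. Choose a smooth nondecreasing function $\varphi$ with values in $[0,1]$. We require $\varphi'\ge c/L$ on $[\gamma_k-L,\gamma_k+L]$, and $\varphi'=0$ outside $[\gamma_k-2L,\gamma_k+2L]$. The latter interval lies in $[\gamma_m,\lambda_++\theta]$, and $\E\varphi'(\lambda_k)\ge c/L$.

Let $R(z)=\sqrt{(z-\lambda_+)(z-\lambda_-)}$, with $R(z)\sim z$ at infinity. Then
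\[
P=-R\,(g-g_+)+yz\,(g-g_+)^2.
\]
Consider $E$ in the support of $\xi$ and $0<|\eta|\le\theta$, where $|R|\asymp\sqrt\theta$. Apply (\ref{loop}) with $F=\varphi(\lambda_k)-\E\varphi(\lambda_k)$. Lemma \ref{local} gives $\E|g-g_+|^2\le C/(N\eta)^2$. The last sum in (\ref{loop}) equals $-N(zg)'$. By Cauchy's formula and Lemma \ref{local}, it is within $C/\eta^2$ of a deterministic quantity in $L^2$. Therefore
\[
N\Cov(\varphi(\lambda_k),g(z))=\frac2{\beta MR(z)}\,\E\frac{\lambda_k\varphi'(\lambda_k)}{z-\lambda_k}+O\Big(\frac1{N\eta^2\sqrt\theta}\Big).
\]

Insert this in (\ref{hs}), now using $\tilde\xi=(\xi+i\eta\xi'-\frac12\eta^2\xi'')\chi(\eta/\theta)$. As $|\bar\partial\tilde\xi|\le C\eta^2/\theta^3$, the error term contributes $O(1/(N\theta^{3/2}))=O(1/m)$. For the main term, apply Stokes' formula in each half-plane, with $R(t\pm i0)=\pm i|R(t)|$. We obtain
\[
\Cov(\varphi(\lambda_k),Y)=-\frac2{\pi\beta M}\,\E\Big[\lambda_k\varphi'(\lambda_k)\int\frac{\xi(t)\,dt}{|R(t)|\,(\lambda_k-t)}\Big]+O(1/m).
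\]
When $\varphi'(\lambda_k)\ne0$, the integral is positive and of order $\theta^{-1/2}$. Since $1/(N\sqrt\theta)=\delta_m$,
\begin{equation}\label{cov}
|\Cov(\varphi(\lambda_k),Y)|\ge\frac{c\,\delta_m}{L}-\frac Cm\ge\frac{c\,(k/m)^{1/3}}{\log m}.
\end{equation}

Finally, let $\Psi$ be $\sum_{i\ge m}\xi(\lambda_i)-N\int\xi\rho$, truncated at $\pm C\sqrt{\log m}$. This is a function of $(\lambda_m,\dots,\lambda_N)$. The omitted terms with $i<m$ vanish unless $\lambda_{m-1}\le\gamma_{2m}$, and by Lemma \ref{rig} this has probability at most $Ce^{-cm/\log m}$. By (\ref{bump}), $Y$ has sub-Gaussian tails. Hence $\E|Y-\Psi|\le C/m$, and (\ref{cov}) holds with $\Psi$ in place of $Y$. On the other hand,
\[
|\Cov(\varphi(\lambda_k),\Psi)|\le C\sqrt{\log m}\;d^+(k,m).
\]
This proves Theorem \ref{thm3}. \qed

\section{Conclusion}\label{sec8}

For complex Gaussian data with $M/N$ in a compact subset of $(1,\infty)$, the independence of the two extreme eigenvalues is part of a much stronger statement. For any population spectrum in a compact subset of $(0,\infty)$, each extreme eigenvalue is asymptotically independent, in total variation, of all but its $N^{2/3+o(1)}$ nearest neighbors. In the spiked model, discarding any diverging number of neighbors suffices. At the upper edge of the $\beta$-Laguerre ensemble we determined the rate up to logarithms, and deduced tail triviality of $\mathrm{Airy}_\beta$ for all $\beta>0$.

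We have not removed the logarithms, nor decided whether the rate $(k/m)^{1/3}$ holds for every $\Sigma$. For real data with $\Sigma\ne I$, the missing ingredient is the two-sided bound (\ref{ell}), whose proof here uses the determinantal formula.

\end{document}
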